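# Efficiency of beta-moment estimators for RWRE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of the information carried by a trajectory of a transient random walk in random environment is used by the beta-moment density estimator of Havet, Lerasle and Moulines. The answer is the fraction $\Gamma(\kappa+\frac12)^2/(\pi\,\Gamma(\kappa+1)^2)$, which depends only on the Kesten–Kozlov–Spitzer exponent $\kappa$. We construct an estimator with the same centering that attains the local asymptotic minimax bound without knowing $\kappa$. The proofs rest on an explicit diagonalization of the Fisher information of Beta environments. This also shows that, when the law $\nu$ of the environment is comparable to a Beta law, $\int g\,d\nu$ can be estimated at the parametric rate if and only if $g$ has $\kappa$ derivatives in a Sobolev sense.

## 1. Introduction

A random walk in random environment (RWRE) on $\mathbb Z$ steps to the right from site $y$ with probability $\omega_y$, where the $\omega_y$ are independent with an unknown law $\nu$. The statistician sees one trajectory, stopped when it reaches site $n$, and wants to learn $\nu$. A transient walk crosses most sites quickly and is trapped at a few, so the $\omega_y$ are observed with very unequal precisions.

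Inference on $\nu$ began with Adelman and Enriquez [1]. In parametric models, maximum likelihood was studied in [4, 9, 10], and [10] proved that it reaches the Cramér–Rao bound in the ballistic regime. Diel and Lerasle [8] estimated each beta-moment $\int u^a(1-u)^b\,\nu(du)$ at rate $n^{-1/2}$, with a central limit theorem for fixed $(a,b)$. Havet, Lerasle and Moulines [12] let the order $M=a+b$ grow. They obtained an estimator $\hat f_n^M$ of the density $f$ of $\nu$ and bounded its risk from above.

At a point $x$, the estimator $\hat f_n^M$ gives equal weight to all sites with more than $\lfloor Mx\rfloor$ right steps and discards the others. *How much information does this lose?* To our knowledge the question has not been raised. We prove three results.

The first answers it. As $M$ and $n$ grow, the asymptotic efficiency of $\hat f_n^M(x)$ is
$$
r_\kappa^2,\qquad\text{where}\quad r_\kappa=\frac{\Gamma(\kappa+\frac12)}{\sqrt\pi\,\Gamma(\kappa+1)} .
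$$
This holds for every bounded density, at every interior point where it is continuous and positive. At the ballistic threshold $\kappa=1$, three quarters of the information are lost.

The second recovers the loss. We place one beta kernel at each site and apply a linear filter to their sum. The resulting estimator is efficient and has no tuning parameter other than $M$.

The third determines which averages $\int g\,d\nu$ share the parametric rate of the beta-moments. For densities comparable to a Beta density, the functions $g$ form exactly a Sobolev space of order $\kappa$. For Beta environments we also obtain the optimal variance for every $g$. One consequence is that the quantity in Solomon's transience criterion [19] can fail to be estimable at rate $n^{-1/2}$.

Several ingredients come from elsewhere. The filter is modelled on the heteroscedastic deconvolution of Delaigle and Meister [5]. Our operators $D_i$ are weighted Baskakov–Durrmeyer operators, and operators of this type are known to commute with a differential operator [13]. Our product formula for them is a relative of Berezin's formula [2] and of the diagonalizations in [6, 7]. Roueff and Rydén [18] and Lee and Kennedy [16] used orthogonal expansions to find minimax rates in discrete mixtures. The latter allow heterogeneous, deterministic numbers of binomial trials. The abstract link between parametric rates and the information operator is due to van der Vaart [20].

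Section 2 recalls the model and Section 3 defines the estimators. The results are stated in Section 4, illustrated in Section 5 and proved in Section 6.

## 2. Random walks in random environment (RWRE)

Let $\nu$ have a density $f$ on $(0,1)$, and let $\mathbf P^\nu$ be the annealed law of the walk started at $0$. Write $\nu(g)=\int g\,d\nu$ and $\rho(u)=(1-u)/u$. We work under the transience assumption of [12, 15].

**H1.** $\nu(\log\rho)<0$, and there is $\kappa\in(0,\infty)$ such that $\nu(\rho^\kappa)=1$ and $\nu(\rho^\kappa\log^+\rho)<\infty$.

The walk then tends to $+\infty$, and it is observed up to the hitting time $T_n$ of $n$. A site with $R$ right steps and $L$ left steps contributes the factor $\int u^R(1-u)^Lf(u)\,du$ to the likelihood.

Let $Z_k$ be the number of left steps from site $n-k$. For $1\le k\le n$, this site has $Z_{k-1}+1$ right steps. By [4, 15], $(Z_k)_{0\le k\le n}$ is a Markov chain started at $0$, with kernel
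$$
K(i,j)=\int_0^1p_{ij}f,\qquad p_{ij}(u)=\binom{i+j}{i}u^{i+1}(1-u)^j .
$$
It is a branching process with immigration. At each generation a fresh $\omega$ is drawn from $\nu$. Then every individual, and one immigrant, has a geometric number of children with mean $\rho(\omega)$.

The chain is positive recurrent [4, 8]. Its invariant law is $q(i)=\mathbb E[W^{-1}(1-W^{-1})^i]$, where $W=1+\sum_{k\ge1}\rho(\omega_1)\cdots\rho(\omega_k)$. Kesten's theorem [14] gives $\mathbb P(W>t)\sim C_Kt^{-\kappa}$ with $C_K>0$. Hence, with $c_\nu=\Gamma(\kappa+1)C_K$,
$$
Q(m):=\sum_{i\ge m}q(i)\sim c_\nu m^{-\kappa},\qquad q(i)\le C(i+1)^{-\kappa-1}. \tag{1}
$$
The second bound uses that $q$ is nonincreasing.

## 3. Estimator construction

Fix $x\in(0,1)$ and set $a=\lfloor Mx\rfloor$ and $b=M-a$. Let $g_M$ be the Beta$(a+1,b+1)$ density. As in [12], $f(x)$ is approximated by $f^M(x)=\nu(g_M)$. With $N_n^a=\sum_{k=1}^n\mathbf 1_{\{Z_{k-1}\ge a\}}$, the estimator of [12] reads
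$$
\hat f_n^M(x)=\frac1{N_n^a}\sum_{k=1}^n\Phi(Z_{k-1},Z_k),\qquad
\Phi(i,j)=(M+1)\frac{\binom ia\binom jb}{\binom{i+j}M}\mathbf 1_{\{i\ge a,\,j\ge b\}} .
$$

For our estimator, choose a reference Beta$(\alpha,\beta)$ density $w$. The uniform density will suffice for density estimation. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(w)$, and define
$$
K_w(i,j)=\langle p_{ij},1\rangle,\qquad B_{ij}=\frac{p_{ij}}{K_w(i,j)},\qquad Ah(i,j)=\langle h,B_{ij}\rangle,\qquad D_ih=\sum_{j\ge0}Ah(i,j)\,p_{ij}.
$$
Thus $wB_{ij}$ is the Beta$(\alpha+i+1,\beta+j)$ density. Each $D_i$ is a nonnegative self-adjoint contraction, with $\langle h,D_ih\rangle=\sum_jK_w(i,j)Ah(i,j)^2$.

Given $Z_{k-1}=i$, the kernel $B_{Z_{k-1},Z_k}$ has mean $D_i(f/w)$. This suggests estimating $\nu(g)$ by
$$
\tilde\nu_n(g)=\Big\langle g,\ \Big(\mathrm{Id}+\sum_{k=1}^nD_{Z_{k-1}}\Big)^{-1}\sum_{k=1}^nB_{Z_{k-1},Z_k}\Big\rangle. \tag{2}
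$$
Our density estimator is $\tilde f_n^M(x)=\tilde\nu_n(g_M)$, computed with $w=1$.

The inverse in (2) is tractable because all the $D_i$ are functions of one differential operator. For $g\in C^\infty[0,1]$, put
$$
\mathcal Lg=-w^{-1}\big(u^2(1-u)\,w\,g'\big)'.
$$
This operator is symmetric and nonnegative, and it preserves $C^\infty[0,1]$. We also write $\mathcal L$ for its Friedrichs extension.

**Proposition 1.** *For every $i\ge0$,*
$$
D_i=\lambda_i(\mathcal L),\qquad\text{where}\quad\lambda_i(\theta)=\prod_{r>i}\Big(1+\frac{\theta}{r(r+\alpha)}\Big)^{-1}.
$$

Let $\mu_g$ be the spectral measure of $\mathcal L$ at $g$, and set
$$
\Lambda(\theta)=\sum_{i\ge0}q(i)\lambda_i(\theta),\qquad \|g\|_{H^s}^2=\int(1+\theta)^s\,\mu_g(d\theta).
$$
The space $H^s=\{g:\|g\|_{H^s}<\infty\}$ contains $C^\infty[0,1]$. For functions with compact support in $(0,1)$, it is the usual Sobolev space of order $s$.

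## 4. Main results

A *loss* is a bounded, continuous, even function $\ell\ge0$ that is nondecreasing on $[0,\infty)$. The letter $\mathcal N$ denotes a standard normal variable. Set
$$
s_n^2=\frac{f(x)\,x^\kappa}{2c_\nu\sqrt{\pi x(1-x)}}\cdot\frac{M^{\kappa+1/2}}n .
$$
Fix an integer $d>\kappa/2$ and let $\mathcal S=\{R^{(2d)}:R\in C_c^\infty(\mathbb R)\}$. For $S\in\mathcal S$, consider the local alternative
$$
f_{n,S}(u)=f(u)+s_nS\big(\sqrt M(u-x)\big).
$$
In the next theorem this is a density for large $n$. We write $\mathbf P_{n,S}$ for the corresponding annealed law.

**Theorem 2.** *Assume H1. Let $f$ be bounded, and continuous and positive at $x\in(0,1)$. Let $M=M_n\to\infty$ with $M^{\kappa+1/2}=o(n)$.*

*(i) Under $\mathbf P^\nu$,*
$$
s_n^{-1}\big(\hat f_n^M(x)-f^M(x)\big)\Rightarrow N(0,1/r_\kappa).
$$

*(ii) For every $S\in\mathcal S$, including $S=0$, under $\mathbf P_{n,S}$,*
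$$
s_n^{-1}\big(\tilde f_n^M(x)-f_{n,S}^M(x)\big)\Rightarrow N(0,r_\kappa).
$$

*(iii) For all estimators $\hat\vartheta_n$ based on the trajectory up to $T_n$, and every loss $\ell$,*
$$
\sup_{\mathcal S_0\subset\mathcal S\text{ finite}}\ \liminf_{n\to\infty}\ \max_{S\in\mathcal S_0}\ \mathbf E_{n,S}\,\ell\Big(\frac{\hat\vartheta_n-f_{n,S}^M(x)}{s_n}\Big)\ \ge\ \mathbb E\,\ell(\sqrt{r_\kappa}\,\mathcal N).
$$

By (ii), $\tilde f_n^M(x)$ attains the bound in (iii), so the efficiency of $\hat f_n^M(x)$ is $r_\kappa^2$. Both estimators are centered at $f^M(x)$, so the gain costs no additional smoothing bias. The condition $M^{\kappa+1/2}=o(n)$ only says that $s_n\to0$. It covers the deterministic orders $M_n$ proposed in [12] for the transient case.

The scale $s_n^2$ has a simple meaning. It is the asymptotic variance of a beta-kernel estimator [3] that is given the true $\omega_y$ at the $N_n^a$ sites retained by $\hat f_n^M$. Not seeing these values multiplies the variance by $1/r_\kappa$. Using all the sites optimally multiplies it by $r_\kappa$ instead.

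We now turn to a fixed function $g\in L^2(w)$. Let $\mathcal H$ be the set of bounded $h$ with $\nu(h)=0$, and let $\nu_{n,h}$ have density $f\cdot(1+h/\sqrt n)$. Say that $\nu(g)$ is *$\sqrt n$-estimable* if some estimators satisfy
$$
\lim_{t\to\infty}\ \sup_{h\in\mathcal H}\ \limsup_{n\to\infty}\ \mathbf P^{\nu_{n,h}}\big(\sqrt n\,|\hat\vartheta_n-\nu_{n,h}(g)|>t\big)=0 .
$$
The score in direction $h$ is $\chi_h(i,j)=\nu(hp_{ij})/K(i,j)$. The supremum of the Cramér–Rao bounds over these directions is
$$
V(g)=\sup_{h\in\mathcal H}\Big\{2\nu(gh)-\sum_{i,j}q(i)K(i,j)\chi_h(i,j)^2\Big\}.
$$

**Theorem 3.** *Assume H1 and $f\le c_2w$.*

*(i) Let $g\in H^\kappa$. Under $\mathbf P^{\nu_{n,h}}$, $\sqrt n(\tilde\nu_n(g)-\nu_{n,h}(g))$ converges to a centered normal law that does not depend on $h\in\mathcal H$.*

*(ii) Suppose also that $f\ge c_1w$ with $c_1>0$. Then $\nu(g)$ is $\sqrt n$-estimable if and only if $g\in H^\kappa$, and*
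$$
c_1\int\frac{d\mu_g}\Lambda\ \le\ V(g)+\nu(g)^2\ \le\ c_2\int\frac{d\mu_g}\Lambda . \tag{3}
$$

*(iii) If $f=w$, the limiting variance in (i) is $V(g)=\int d\mu_g/\Lambda-\nu(g)^2$. In this case $\tilde\nu_n(g)$ is locally asymptotically minimax over the alternatives $\nu_{n,h}$, in the sense of Theorem 2(iii).*

No smoothness of $f$ is required here. The sign of $\nu(\log\rho)$ decides the direction of escape, and the criterion is explicit for this functional.

**Corollary 4.** *Assume H1, and that $f(u)/(u^{\alpha-1}(1-u)^{\beta-1})$ is bounded above and away from zero. Then $\nu(\log\rho)$ is $\sqrt n$-estimable if and only if $\kappa<\beta$.*

Theorem 2 is a pointwise statement, and we do not treat the recurrent regime. For a fixed $g$ and $f\ne w$, we do not claim that $\tilde\nu_n(g)$ attains $V(g)$.

## 5. Examples

### 5.1 Influence of the regime

The efficiency $r_\kappa^2$ tends to $1$ as $\kappa\to0$, and is equivalent to $1/(\pi\kappa)$ as $\kappa\to\infty$.

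| $\kappa$ | $1/2$ | $1$ | $2$ | $3$ |
|---|---|---|---|---|
| $r_\kappa^2$ | $4/\pi^2$ | $1/4$ | $9/64$ | $25/256$ |

To match the precision that $\tilde f^M$ has at site $n$, the estimator $\hat f^M$ must follow the walk up to site $n/r_\kappa^2$.

### 5.2 Beta environments

Let $f=w$ with $\alpha>\beta$, so that $\kappa=\alpha-\beta$. In terms of rising factorials, detailed balance gives $q(i)=\kappa(\beta)_i/(\alpha)_{i+1}$. The nonparametric Fisher information per site is therefore the operator
$$
\Lambda(\mathcal L)=\kappa\sum_{i\ge0}\frac{(\beta)_i}{(\alpha)_{i+1}}\prod_{r>i}\Big(1+\frac{\mathcal L}{r(r+\alpha)}\Big)^{-1}.
$$
For $\alpha>2$, the function $\rho-\nu(\rho)$ is an eigenfunction of $D_i$, with eigenvalue $(i+1)/(i+\alpha)$. For Beta$(3,2)$, summing the series gives $V(\rho)=\mathrm{Var}_\nu(\rho)/(2\pi^2/3-6)$.

By Corollary 4, $\nu(\log\rho)$ is $\sqrt n$-estimable exactly when $\alpha<2\beta$. It is so at Beta$(5,3)$ and not at Beta$(6,3)$, although $\log\rho$ has exponential moments in both cases.

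## 6. Proof

Constants $C$ may depend on $f$, $w$, $x$ and on fixed exponents or test functions, but not on $n$ or $M$. Throughout, $f\le Cw$. For an array $\psi$ on $\mathbb Z_+^2$, put
$$
\|\psi\|_f^2=\sum_{i,j}q(i)K(i,j)\psi(i,j)^2,\qquad \|\psi\|_w^2=\sum_{i,j}q(i)K_w(i,j)\psi(i,j)^2,
$$
with inner products $(\cdot,\cdot)_f$ and $(\cdot,\cdot)_w$. Both norms use the true invariant law $q$, and $\|\psi\|_f\le C\|\psi\|_w$. Let
$$
\bar\psi(i,j)=\psi(i,j)-\sum_{l}K(i,l)\psi(i,l),\qquad \Sigma_n(\psi)=\sum_{k=1}^n\bar\psi(Z_{k-1},Z_k).
$$
The law of the chain started at $0$ is at most $1/q(0)$ times its stationary law. Since $\Sigma_n(\psi)$ is a sum of martingale differences,
$$
\mathbf E\,\Sigma_n(\psi)^2=\mathbf E\sum_{k=1}^n\bar\psi(Z_{k-1},Z_k)^2\le Cn\|\psi\|_f^2. \tag{4}
$$

We use two classical results.

* **Martingale CLT** [11, Corollary 3.1]. Suppose a martingale difference array satisfies the conditional Lindeberg condition, and the sum of its conditional variances converges in probability to a constant $\sigma^2$. Then its sum converges in law to $N(0,\sigma^2)$.
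* **Local asymptotic minimax theorem** [21, Theorem 3.11.5]. Suppose that $\log(dP_{n,t}/dP_{n,0})=t\Delta_n-t^2J/2+o_P(1)$ for all real $t$, with $\Delta_n\Rightarrow N(0,J)$ and $J>0$. Suppose also that $\vartheta_n(t)-\vartheta_n(0)\to ct$. Then all estimators satisfy
$$
\sup_{F\text{ finite}}\liminf_n\max_{t\in F}E_{n,t}\,\ell(\hat\vartheta_n-\vartheta_n(t))\ge\mathbb E\,\ell(c\,\mathcal N/\sqrt J). \tag{5}
$$

### 6.1 Proof of Proposition 1

Write $e_{r,j}=u^r(1-u)^j$. Differentiation, together with $e_{r,j}=e_{r+1,j}+e_{r,j+1}$, gives
$$
\big(\mathcal L+r(r+\alpha)\big)e_{r,j}=(r+j)(\alpha+\beta+r+j)\,e_{r+1,j}-j(\beta+j-1)\,e_{r+1,j-1}. \tag{6}
$$
For $r\ge1$, with the convention $p_{r,-1}=0$, this becomes
$$
\big(\mathcal L+r(r+\alpha)\big)p_{r-1,j}=r\big[(\alpha+\beta+r+j)\,p_{r,j}-(\beta+j-1)\,p_{r,j-1}\big]. \tag{7}
$$
Multiplying a Beta density by $u+(1-u)$ shows that
$$
(\alpha+\beta+r+j)\,Ah(r-1,j)-(\beta+j)\,Ah(r-1,j+1)=(\alpha+r)\,Ah(r,j). \tag{8}
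$$

Let $h\in C_c(0,1)$. Then $Ah(r-1,j)$ decays exponentially in $j$, while the right side of (7) has norm $O(j)$. As $\mathcal L$ is closed, we may multiply (7) by $Ah(r-1,j)$ and sum over $j$. By (8),
$$
\big(\mathcal L+r(r+\alpha)\big)D_{r-1}h=r(r+\alpha)D_rh.
$$
By density, $D_{r-1}=\big(1+\mathcal L/(r(r+\alpha))\big)^{-1}D_r$ on $L^2(w)$.

For $h\in C[0,1]$, the law of large numbers gives $D_rh\to h$ pointwise and boundedly. Hence $D_r\to\mathrm{Id}$ strongly, and iterating the recursion proves the proposition. ∎

### 6.2 A linear expansion of the estimator

**Lemma 5.** *The function $\lambda_i$ is decreasing, and for every integer $p\ge1$,*
$$
\lambda_i(\theta)\ge e^{-2\theta/(i+1)},\qquad \lambda_i(\theta)+(1+\theta)|\lambda_i'(\theta)|\le C_p\min\Big\{1,\frac{i+1}{1+\theta}\Big\}^p. \tag{9}
$$
*Moreover $\Lambda(\theta)\sim\gamma\theta^{-\kappa}$ as $\theta\to\infty$, where $\gamma=c_\nu\Gamma(\kappa+1)$. In particular $\Lambda(\theta)\asymp(1+\theta)^{-\kappa}$.*

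*Proof.* We have $\sum_{r>i}1/(r(r+\alpha))\le2/(i+1)$. This gives the lower bound, and also $|\lambda_i'|\le2\lambda_i/(i+1)$.

Keep the first $p(i+1)$ factors of $\lambda_i$. In each of them $r(r+\alpha)\le C_p(i+1)^2$, so Bernoulli's inequality gives $\lambda_i(\theta)\le C_p(1+\theta/(i+1))^{-p}$. Using this with $p$ and with $p+1$ proves (9).

As $\theta\to\infty$, we have $\lambda_i(\theta)-e^{-\theta/i}\to0$ uniformly over $i\ge\delta\theta$. By (1) and (9) with $p>\kappa$, the indices $i<\delta\theta$ contribute at most $C\delta^{p-\kappa}$ to $\theta^\kappa\Lambda(\theta)$. Therefore
$$
\theta^\kappa\Lambda(\theta)\to c_\nu\int_0^\infty e^{-1/t}\,\kappa t^{-\kappa-1}\,dt=\gamma.\qquad∎
$$

**Lemma 6.** *Let $m\ge1$, $p>\kappa$ and $|v(i)|\le\min\{1,(i+1)/m\}^p$. Write $q(v)=\sum_iq(i)v(i)$. Then*
$$
|q(v)|\le Cm^{-\kappa},\qquad \mathbf E\Big(\frac1n\sum_{k=1}^nv(Z_{k-1})-q(v)\Big)^2\le\frac C{nm^\kappa}.
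$$

*Proof.* Split $v$ over the sets $\{i+1\ge m\}$ and $\{2^{-l}m\le i+1<2^{1-l}m\}$, $l\ge1$. Since $p>\kappa$, the triangle inequality reduces the lemma to the case $|v(i)|\le\mathbf 1_{\{i+1\ge m\}}$. The first bound then follows from (1). For the second, we may take the chain stationary.

Write $Z_k=Z_k'+Y_k$, where $Y_k$ counts the descendants of the initial population and $Z_k'$ those of the immigrants. Add a second initial population, of independent size $\tilde Z_0\sim q$, that reproduces in the same environment. Let $\tilde Y_k$ count its descendants. Then $Z_k'$ and $\tilde Z_k=Z_k'+\tilde Y_k$ are independent of $Z_0$, and $\tilde Z_k\sim q$. Thus
$$
\mathrm{Cov}(v(Z_0),v(Z_k))=\mathbf E\big[v(Z_0)\big(v(Z_k)-v(\tilde Z_k)\big)\big].
$$

Fix $0<s<\min(\kappa,1)$, so that $\varrho=\nu(\rho^s)<1$. Put $Y=Y_k+\tilde Y_k$ and $E=\{Z_0+1\ge m\}$. Jensen's inequality, given the environment and the initial sizes, yields
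$$
\mathbf E[Y^s;E]\le\varrho^k\,\mathbf E[Z_0^s+\tilde Z_0^s;E]\le C\varrho^km^{s-\kappa}.
$$
If $v(Z_k)\neq v(\tilde Z_k)$, then $Y\ge1$ and $Z_k'+1+Y\ge m$. The absolute value of the covariance is therefore at most
$$
2\mathbf P(E,\,Y\ge m/2)+2\mathbf P(E,\,Y\ge1,\,Z_k'+1\ge m/2)\le C\varrho^km^{-\kappa}+C\min\{\varrho^km^{s-\kappa},m^{-2\kappa}\}.
$$
Bounding the minimum by the geometric mean gives $C\varrho^{k/2}m^{-\kappa}$, which is summable in $k$. ∎

Proposition 1 gives $\|Ah\|_w^2=\langle h,\Lambda(\mathcal L)h\rangle$. By Lemma 5, the map $g\mapsto\psi_g=A\Lambda(\mathcal L)^{-1}g$ therefore extends continuously from $H^{2\kappa}$ to $H^\kappa$, and
$$
\|\psi_g\|_w^2=\int\frac{d\mu_g}\Lambda\asymp\|g\|_{H^\kappa}^2,\qquad(\psi_g,Ah)_w=\langle g,h\rangle\quad\text{for }h\in L^2(w). \tag{10}
$$

**Lemma 7.** *Let $(g_n)$ be bounded in $H^\kappa$. Suppose that $\int_{\theta>\delta n^{1/\kappa}}(1+\theta)^\kappa\,d\mu_{g_n}\to0$ for every $\delta>0$. Then*
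$$
\tilde\nu_n(g_n)-\nu(g_n)=n^{-1}\Sigma_n(\psi_{g_n})+o_P(n^{-1/2}).
$$

*Proof.* Write $g=g_n$ and $\varphi=f/w$, and let $|\cdot|_2$ be the norm of $L^2(\mathbf P^\nu)$. Define
$$
\hat\Lambda=\frac1n\sum_{k=1}^n\lambda_{Z_{k-1}},\qquad F=\frac1{\hat\Lambda+1/n},\qquad \Xi=\frac1n\sum_{k=1}^n\big(B_{Z_{k-1},Z_k}-D_{Z_{k-1}}\varphi\big)\in L^2(w).
$$
By (2) and Proposition 1,
$$
\tilde\nu_n(g)-\nu(g)=\langle F(\mathcal L)g,\Xi\rangle-n^{-1}\langle F(\mathcal L)g,\varphi\rangle. \tag{11}
$$
For deterministic $h$ we have $\langle h,\Xi\rangle=\Sigma_n(Ah)/n$. So (4) gives
$$
|\langle h,\Xi\rangle|_2^2\le Cn^{-1}\langle h,\Lambda(\mathcal L)h\rangle. \tag{12}
$$
Lemmas 5 and 6 give
$$
|\Lambda'(\theta)|\le\frac{C}{(1+\theta)^{\kappa+1}},\qquad
|\hat\Lambda(\theta)-\Lambda(\theta)|_2+(1+\theta)|\hat\Lambda'(\theta)-\Lambda'(\theta)|_2\le\frac C{\sqrt{n(1+\theta)^\kappa}}. \tag{13}
$$
Fix $\delta\in(0,1)$, set $\Theta=\delta n^{1/\kappa}$, and take $n$ so large that $\Theta\ge1$. Split $g=g^-+g^+$, where $g^+=\mathbf 1_{(\Theta,\infty)}(\mathcal L)g$. By assumption, $\eta_n=\|g^+\|_{H^\kappa}\to0$.

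*High frequencies.* The function $F$ increases to $n$. Hence the second term of (11) for $g^+$ is at most $C\|g^+\|\le C_\delta\eta_nn^{-1/2}$.

Let $Y_+(t)=\langle\mathbf 1_{(\Theta,t]}(\mathcal L)g,\Xi\rangle$. Fubini's theorem gives
$$
\langle F(\mathcal L)g^+,\Xi\rangle=nY_+(\infty)-\int_\Theta^\infty F'(t)Y_+(t)\,dt.
$$
By (12), $|Y_+(t)|_2\le C_\delta\eta_nn^{-3/2}$. Since $F'\le n^2|\hat\Lambda'|$, (13) gives $\int_\Theta^\infty|F'(t)|_2\,dt\le C_\delta n$. By Cauchy–Schwarz, the displayed quantity has $L^1$ norm at most $C_\delta\eta_nn^{-1/2}$. The same bound holds for $n^{-1}\Sigma_n(\psi_{g^+})$, by (4) and (10).

*Low frequencies.* Let $\Omega_n$ be the event that $N_n^m\ge nQ(m)/2$ for all $m\in\{1,2,4,\dots\}$ with $m\le2\Theta$. Lemma 6 and Chebyshev's inequality give $\mathbf P(\Omega_n^c)\le C\Theta^\kappa/n=C\delta^\kappa$. By (9), $\hat\Lambda(\theta)\ge e^{-2}N_n^m/n$ whenever $m\ge\theta$. So on $\Omega_n$,
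$$
F(\theta)\le C(1+\theta)^\kappa\qquad\text{for all }\theta\le\Theta.
$$
On this event, the second term of (11) for $g^-$ is at most $Cn^{-1}\Theta^{\kappa/2}=C\delta^{\kappa/2}n^{-1/2}$.

For the first term, let $\Delta=\Lambda F-1$. Then
$$
\Delta=(\Lambda-\hat\Lambda-1/n)F,\qquad \Delta'=\Lambda F^2(\Lambda'-\hat\Lambda')-\Lambda'F\Delta.
$$
Hence, by (13), for $\theta\le\Theta$,
$$
|\Delta(\theta)\mathbf 1_{\Omega_n}|_2+(1+\theta)|\Delta'(\theta)\mathbf 1_{\Omega_n}|_2\le C\sqrt{(1+\theta)^\kappa/n}.
$$
Let $Y_-(t)=\langle(\mathbf 1_{[0,t]}/\Lambda)(\mathcal L)g,\Xi\rangle$. By (12), $|Y_-(t)|_2\le Cn^{-1/2}$. Moreover
$$
\langle F(\mathcal L)g^-,\Xi\rangle-n^{-1}\Sigma_n(\psi_{g^-})=\Delta(\Theta)Y_-(\Theta)-\int_0^\Theta\Delta'(t)Y_-(t)\,dt.
$$
On $\Omega_n$, the right side has $L^1$ norm at most $C\delta^{\kappa/2}n^{-1/2}$. The constants in the low-frequency bounds do not depend on $\delta$. Let $n\to\infty$ and then $\delta\to0$. ∎

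### 6.3 Proof of Theorem 2

Here $w=1$. Let $G$ be the standard normal density, and put
$$
\varepsilon=\sqrt{\frac{x(1-x)}M},\qquad\tau^2=\frac{(Mx)^\kappa}{\gamma\varepsilon}\asymp M^{\kappa+1/2},\qquad[S]_s^2=\frac1{2\pi}\int|\xi|^{2s}|\hat S(\xi)|^2\,d\xi .
$$
Since $[G]_\kappa^2=\Gamma(\kappa+\frac12)/(2\pi)$,
$$
ns_n^2=\frac{f(x)(Mx)^\kappa}{2\sqrt\pi\,c_\nu\,\varepsilon},\qquad r_\kappa\,ns_n^2=\tau^2f(x)[G]_\kappa^2. \tag{14}
$$

Call a sequence of arrays $(\psi_n)$ *simple* if, for some $\delta,C>0$ and all large $n$,
$$
\psi_n(i,\cdot)=0\ \text{ for }i<\delta M,\qquad|\psi_n|\le C\tau,\qquad\sup_i\sum_jK(i,j)|\psi_n(i,j)|\le\frac{C\tau}{\sqrt M}.
$$
Call it *tame* if for every $\eta>0$ there is a simple $(\psi_n')$ with $\limsup_n\|\psi_n-\psi_n'\|_f\le\eta$. Tame sequences form a vector space.

**Lemma 8.** *If $(\psi_n)$ is tame and $\|\psi_n\|_f\to\sigma$, then $\Sigma_n(\psi_n)/\sqrt n\Rightarrow N(0,\sigma^2)$, and $n^{-1}\sum_k\bar\psi_n(Z_{k-1},Z_k)^2\to\sigma^2$ in probability.*

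*Proof.* Suppose first that $(\psi_n)$ is simple. Then $\|\psi_n-\bar\psi_n\|_f^2\le C\tau^2M^{-1-\kappa}\to0$. The conditional variance $v_n(i)=\sum_jK(i,j)\bar\psi_n(i,j)^2$ is at most $CM^\kappa\mathbf 1_{\{i\ge\delta M\}}$, and $q(v_n)\to\sigma^2$. By Lemma 6,
$$
\mathbf E\Big(\frac1n\sum_kv_n(Z_{k-1})-q(v_n)\Big)^2\le\frac{CM^\kappa}n\to0.
$$
The normalized increments are bounded by $C\tau/\sqrt n\to0$, so the martingale CLT applies. The martingale sum $n^{-1}\sum_k(\bar\psi_n(Z_{k-1},Z_k)^2-v_n(Z_{k-1}))$ has variance at most $C\tau^2/n$, which proves the second claim.

In general, choose a simple $(\psi_n')$ within $\eta$ and pass to a subsequence along which $\|\psi_n'\|_f$ converges. Control $\psi_n-\psi_n'$ by (4), and let $\eta\to0$. ∎

We first treat the estimator of [12].

**Lemma 9.** *The sequence $\Phi/(Q(a)\tau)$ is tame, and $\|\Phi/Q(a)\|_f^2\sim ns_n^2/r_\kappa$.*

*Proof.* For $i\ge a$ and $j\ge b$,
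$$
\Phi(i,j)\,p_{ij}=g_M\,p_{i-a,j-b}. \tag{15}
$$
This is the identity behind the estimators of [8]. It gives $\sum_jK(i,j)\Phi(i,j)=f^M(x)$ for $i\ge a$. Note that $f^M(x)\to f(x)$.

Under a new law $\mathbb P^*$, let $I$ have law $q(\cdot\mid i\ge a)$, and let $U$ be independent of $I$ with density $g_Mf/f^M(x)$. Given these, let $J-b$ have law $p_{I-a,\cdot}(U)$. By (15), for every function $H\ge0$,
$$
\sum_{i,j}q(i)K(i,j)\,\Phi(i,j)H(\Phi(i,j))=Q(a)f^M(x)\,\mathbb E^*H(\Phi(I,J)). \tag{16}
$$
We claim that $\Phi(I,J)/\sqrt M$ is uniformly integrable, and that
$$
\frac{\Phi(I,J)}{\sqrt M}\Rightarrow\frac{G(\mathcal N)}{\sqrt{x(1-x)(1-\zeta)}}, \tag{17}
$$
where $\zeta\sim\mathrm{Beta}(\kappa,1)$ is independent of $\mathcal N$.

Put $I'=I-a$, $J'=J-b$, $N'=I'+J'$ and $N=M+N'$. Then $\Phi(I,J)/(M+1)$ is the mass at $a$ of a hypergeometric law with mean and variance
$$
m_*=\frac{MI}N,\qquad\sigma_*^2=\frac{MN'IJ}{N^2(N-1)}.
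$$
Such a law is that of a sum of independent Bernoulli variables. It therefore satisfies the following local limit theorem, with a universal constant (see [17]):
$$
\Big|\sigma_*\frac{\Phi(I,J)}{M+1}-G\Big(\frac{a-m_*}{\sigma_*}\Big)\Big|\le\frac C{\sigma_*}. \tag{18}
$$

By (1), $a/I\Rightarrow\zeta$. By Stirling's formula and the continuity of $f$ at $x$, $(a/M-U)/\varepsilon\Rightarrow\mathcal N_1$. Given $(I,U)$, the variable $J'$ is a sum of $I'+1$ geometric variables. The central limit theorem and the delta method give
$$
\sqrt{\frac{N'}{x(1-x)}}\,\Big(U-\frac{I'}{N'}\Big)\Rightarrow\mathcal N_2 .
$$
These convergences are joint, with $\zeta,\mathcal N_1,\mathcal N_2$ independent and $\mathcal N_1,\mathcal N_2$ standard normal. Since $a-m_*=(MN'/N)(a/M-I'/N')$, we obtain jointly
$$
\frac{\sigma_*^2}M\Rightarrow x(1-x)(1-\zeta),\qquad\frac{a-m_*}{\sigma_*}\Rightarrow\sqrt{1-\zeta}\,\mathcal N_1+\sqrt\zeta\,\mathcal N_2 .
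$$
Together with (18), this proves (17).

For uniform integrability, (1) gives $\mathbb P^*(I=i)\le C/M$ for all $i$. As $\Phi\le M+1$, the event $\{I=a\}$ contributes $O(M^{-1/2})$ to the mean of $\Phi/\sqrt M$. On $\{I>a\}$, (18) and $\Phi\le M+1$ give $\Phi\le CM/\sigma_*$. Hence
$$
\frac{\Phi(I,J)^2}M\le C\Big(1+\frac M{I'}\Big)\Big(2+\frac JI+\frac IJ\Big).
$$
Now $I/J\le a/b+I'/(J'+1)$, and
$$
\mathbb E^*[J\mid I,U]=b+(I'+1)\rho(U),\qquad\mathbb E^*\Big[\frac{I'}{J'+1}\,\Big|\,I,U\Big]\le\frac1{\rho(U)}.
$$
The density of $U$ is at most $Cg_M$, so $\mathbb E^*[J/I+I/J\mid I]\le C$. It follows that
$$
\mathbb E^*\big[(\Phi/\sqrt M)^{3/2};\,I>a\big]\le C\,\mathbb E^*\big[(1+M/I')^{3/4};\,I>a\big]\le C,
$$
which proves the claim.

We have $\mathbb EG(\mathcal N)=1/(2\sqrt\pi)$ and
$$
\mathbb E(1-\zeta)^{-1/2}=\int_0^1\kappa t^{\kappa-1}(1-t)^{-1/2}\,dt=\frac1{r_\kappa}.
$$
So (14), (16) and (17) give the asymptotics of the norm. Finally, $\Phi\mathbf 1_{\{\Phi\le t\sqrt M\}}/(Q(a)\tau)$ is simple for every $t$. By (16) and uniform integrability, the part removed is small in $\|\cdot\|_f$ when $t$ is large. ∎

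For $S$ defined on $\mathbb R$, write $S_M(u)=S((u-x)/\varepsilon)$.

**Lemma 10.** *For every $s\ge0$, $\|g_M\|_{H^s}^2=O(M^{s+1/2})$. For $S\in\mathcal S$, the sequence $\tau AS_M$ is tame, and*
$$
\|\psi_{g_M}/\tau\|_w\to[G]_\kappa,\qquad\|\tau AS_M\|_w\to[S]_{-\kappa},\qquad(\psi_{g_M},AS_M)_w\to\int GS. \tag{19}
$$

*Proof.* We have $u(1-u)g_M'=(a-Mu)g_M$. By induction, $(u(1-u))^pg_M^{(p)}/g_M$ is a sum of terms $M^l(a-Mu)^m$ with $2l+m\le p$, multiplied by fixed polynomials in $u$. Under $g_M$, every moment of $1/(u(1-u))$ and of $(a-Mu)/\sqrt M$ stays bounded as $M\to\infty$. Also $g_M\le C\sqrt M$. Thus $\|g_M^{(p)}\|^2=O(M^{p+1/2})$. Since $\mathcal L$ has polynomial coefficients, the first claim follows for even integers $s$, and then for all $s$ by Hölder's inequality.

Embed $L^2(0,1)$ isometrically in $L^2(\mathbb R)$ by $h\mapsto\sqrt\varepsilon\,h(x+\varepsilon\,\cdot)$. Let $L_M$ be the image of $\mathcal L/(Mx)$, extended by zero, and let $L=-d^2/dy^2$. Since $Mx\varepsilon^2=x^2(1-x)$, we have $L_MR\to LR$ in $L^2$ for every $R\in C_c^\infty(\mathbb R)$. Therefore
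$$
(1+L_M)^{-1}(1+L)R-R=(1+L_M)^{-1}(L-L_M)R\to0.
$$
As $(1+L)C_c^\infty$ is dense, the resolvents converge strongly. Spectral measures at vectors that converge in $L^2$ therefore converge weakly.

The functions $G_M=\varepsilon g_M(x+\varepsilon\,\cdot)$ are uniformly bounded and converge to $G$ in $L^1$, hence in $L^2$. With (10), this gives the third limit in (19). By the first claim, the spectral measures of $L_M$ at $G_M$ have bounded moments of every order. By Lemma 5, $(Mx)^{-\kappa}/\Lambda(Mx\theta)$ is at most $C(1+\theta)^\kappa$ and converges locally uniformly to $\theta^\kappa/\gamma$. With (10), this proves the first limit.

Let $S=R^{(2d)}$, and let $O\subset(0,1)$ be a compact neighbourhood of $x$. Interior elliptic regularity gives $\|h^{(2d)}\|_{L^2(O)}\le C\|(1+\mathcal L)^dh\|$ for $h\in H^{2d}$. Since $\langle S_M,h\rangle=\varepsilon^{2d}\langle R_M,h^{(2d)}\rangle$, duality yields
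$$
\int(1+\theta)^{-2d}\,d\mu_{S_M}\le C\varepsilon^{4d+1}. \tag{20}
$$
Now $\|\tau AS_M\|_w^2=\tau^2\int\Lambda\,d\mu_{S_M}$. By (20), the range $\theta<\delta Mx$ contributes at most $C\delta^{2d-\kappa}$. For the remaining range, $(Mx)^\kappa\Lambda(Mx\theta)\to\gamma\theta^{-\kappa}$ uniformly over $\theta\ge\delta$. Weak convergence, followed by $\delta\to0$, gives the second limit.

Finally, $\tau AS_M\mathbf 1_{\{i\ge\delta M\}}$ is simple, because $|AS_M|\le\sup|S|$ and $\sum_jK(i,j)|AS_M(i,j)|\le C\int|S_M|\le C\varepsilon$. By (9) and (20), $\langle S_M,D_iS_M\rangle\le C(i+1)^{2d}\varepsilon^{4d+1}$. By (1), the part $i<\delta M$ then has squared norm at most $C\delta^{2d-\kappa}$. ∎

The next lemma passes from the reference density to the true one. Let $\chi^S(i,j)=\langle S_M,p_{ij}\rangle/K(i,j)$, so that $K\chi^S=K_w\,AS_M$.

**Lemma 11.** *For $S\in\mathcal S$,*
$$
\|\tau AS_M\|_f^2\to f(x)[S]_{-\kappa}^2,\qquad\tau\,\|f(x)\chi^S-AS_M\|_f\to0.
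$$

*Proof.* Fix $0<\eta<f(x)/4$. Choose $\delta$ such that $[x-3\delta,x+3\delta]\subset(0,1)$ and $|f-f(x)|\le\eta$ on this interval. The ratio $K(i,j)/K_w(i,j)$ is the mean of the bounded function $f$ under Beta$(i+2,j+1)$. So for $N_0$ large, it is within $2\eta$ of $f(x)$ on
$$
\mathcal G=\{(i,j):\ i+j\ge N_0,\ |i/(i+j)-x|\le2\delta\}.
$$

Write $S=R^{(2d)}$. For large $M$, $R_M$ is supported in $O=[x-\delta,x+\delta]$. On $O$ we have $|p_{ij}^{(2d)}|\le C(i+j+1)^{2d}p_{ij}$, so
$$
|\langle S_M,p_{ij}\rangle|\le C\varepsilon^{2d}(i+j+1)^{2d}\int|R_M|\,p_{ij}.
$$
The last integral is at most $C\min(K,K_w)(i,j)$, and also at most $C\varepsilon\sup_Op_{ij}$. Outside $\mathcal G$, Hoeffding's inequality gives $\sup_Op_{ij}\le Ce^{-2\delta^2(i+j)}$. Since $2d>\kappa$,
$$
\sum_{(i,j)\notin\mathcal G}q(i)\frac{\langle S_M,p_{ij}\rangle^2}{\min(K,K_w)(i,j)}\le C_\eta\,\varepsilon^{4d+1}=o(\tau^{-2}).
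$$
The complement of $\mathcal G$ is therefore negligible in $\|\tau AS_M\|_w$, $\|\tau AS_M\|_f$ and $\|\tau\chi^S\|_f$. On $\mathcal G$, use $|K/K_w-f(x)|\le2\eta$ together with (19). Then let $\eta\to0$. ∎

**Conclusion of the proof of Theorem 2.**

*(i)* When $N_n^a>0$, we have $\hat f_n^M(x)-f^M(x)=\Sigma_n(\Phi)/N_n^a$. Lemma 6 gives $N_n^a/(nQ(a))\to1$ in probability. Lemmas 8 and 9 give the result.

*(ii) for $S=0$.* By (19),
$$
\|\psi_{g_M}/\tau-\tau AS_M\|_w^2\to\frac1{2\pi}\int\Big||\xi|^\kappa\hat G-|\xi|^{-\kappa}\hat S\Big|^2d\xi. \tag{21}
$$
The infimum of the right side over $S\in\mathcal S$ is zero. Indeed, the Fourier multiplier $|\xi|^{2d-\kappa}$ has dense range in $L^2(\mathbb R)$, and $C_c^\infty$ is a core for it. By Lemmas 10 and 11, $\psi_{g_M}/\tau$ is therefore tame, with $\|\psi_{g_M}/\tau\|_f^2\to f(x)[G]_\kappa^2$.

Lemma 7 applies to $g_M/\tau$. Indeed, by Lemma 10 this sequence is bounded in $H^\kappa$, and $\|g_M/\tau\|_{H^{\kappa+1}}^2=O(M)=o(n^{1/\kappa})$. Hence
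$$
\frac{\sqrt n}\tau\big(\tilde f_n^M(x)-f^M(x)\big)=\frac{\Sigma_n(\psi_{g_M}/\tau)}{\sqrt n}+o_P(1)\Rightarrow N\big(0,f(x)[G]_\kappa^2\big). \tag{22}
$$
By (14), this is the assertion.

*(iii)* The set $\mathcal S$ is invariant under dilations and scalar multiples, and $\tau/(\sqrt n\,s_n)$ is constant. We may thus reparametrize the alternatives as $f+\tau S_M/\sqrt n$. For large $n$ these are densities under which the walk is transient to the right.

The sites $0,\dots,n-1$ contribute $\prod_k\big(1+\tau\chi^S(Z_{k-1},Z_k)/\sqrt n\big)$ to the likelihood ratio. The walk visits almost surely finitely many negative sites, and each contributes a factor $1+O(\tau/\sqrt n)$. The array $\chi^S$ is bounded uniformly in $M$, and it is conditionally centered because $\int S=0$. By Lemmas 10 and 11, $\tau\chi^S$ is tame, with $\|\tau\chi^S\|_f^2\to[S]_{-\kappa}^2/f(x)$. By Lemma 8 and a Taylor expansion, the log-likelihood ratio is
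$$
\frac{\Sigma_n(\tau\chi^S)}{\sqrt n}-\frac{[S]_{-\kappa}^2}{2f(x)}+o_P(1),\qquad\text{with}\quad\frac{\Sigma_n(\tau\chi^S)}{\sqrt n}\Rightarrow N\Big(0,\frac{[S]^2_{-\kappa}}{f(x)}\Big). \tag{23}
$$
In units of $\tau/\sqrt n$, the target moves by $\langle g_M,S_M\rangle\to\int GS$. Applying (5) to the line $\{tS:t\in\mathbb R\}$ gives a Gaussian lower bound with variance $f(x)(\int GS)^2/[S]_{-\kappa}^2$. By the approximation following (21), the supremum of this variance over $S\ne0$ is $f(x)[G]_\kappa^2$. With (14), this proves (iii).

*(ii) for general $S$.* We have $(\psi_{g_M}/\tau,\tau\chi^S)_f=(\psi_{g_M},AS_M)_w\to\int GS$. Lemma 8, applied to linear combinations, shows that (22) and (23) converge jointly with this covariance. By Le Cam's third lemma, the limit in (22) is shifted by $\int GS$ under the alternative. This is exactly the shift of the target. ∎

### 6.4 Proof of Theorem 3

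Let $\varphi=f/w$. For $h\in\mathcal H$, the array $\chi_h$ is bounded and conditionally centered, and $K\chi_h=K_w\,A(h\varphi)$. In particular $\|\chi_h\|_f>0$ unless $h=0$ $\nu$-almost everywhere, because $\Lambda>0$.

For a fixed array $\psi$ with $\|\psi\|_f<\infty$, the ergodic theorem verifies both hypotheses of the martingale CLT. Hence $\Sigma_n(\psi)/\sqrt n\Rightarrow N(0,\|\bar\psi\|_f^2)$. As in (23), the log-likelihood ratio of $\nu_{n,h}$ is
$$
n^{-1/2}\Sigma_n(\chi_h)-\tfrac12\|\chi_h\|_f^2+o_P(1).
$$
By (5), every estimator has local asymptotic minimax risk at least $\mathbb E\,\ell(\sqrt{V(g)}\,\mathcal N)$. When $V(g)=\infty$ this bound is to be read as $\sup\ell$, and it excludes $\sqrt n$-estimability.

*(i)* Lemma 7 with $g_n=g$ gives the limit $N(0,\|\bar\psi_g\|_f^2)$ under $\mathbf P^\nu$. By (10),
$$
(\bar\psi_g,\chi_h)_f=(\psi_g,A(h\varphi))_w=\nu(gh)=\sqrt n\,\big(\nu_{n,h}(g)-\nu(g)\big).
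$$
Le Cam's third lemma gives the same limit, after recentering, under $\nu_{n,h}$.

*(ii)* For any bounded $h$, the decomposition $\chi_h=\chi_{h-\nu(h)}+\nu(h)$ is orthogonal. Therefore
$$
V(g)+\nu(g)^2=\sup_{h\text{ bounded}}\big\{2\nu(gh)-\|\chi_h\|_f^2\big\}.
$$
The function $y=h\varphi$ ranges over all bounded functions, and $\nu(gh)=\langle g,y\rangle$. Since $c_1\le K/K_w\le c_2$,
$$
c_2^{-1}\langle y,\Lambda(\mathcal L)y\rangle\le\|\chi_h\|_f^2\le c_1^{-1}\langle y,\Lambda(\mathcal L)y\rangle .
$$
Bounded functions are dense in $L^2(w)$, so the spectral theorem gives $\sup_y\{2\langle g,y\rangle-\langle y,\Lambda(\mathcal L)y\rangle\}=\int d\mu_g/\Lambda$. This proves (3).

By Lemma 5, $V(g)<\infty$ if and only if $g\in H^\kappa$. The equivalence follows from (i) and the lower bound above.

*(iii)* Take $c_1=c_2=1$ in (3). When $f=w$, the conditional mean of $Ah$ given $i$ is $\langle h,1\rangle$. Since $\mathcal L1=0$ and $\Lambda(0)=1$, the conditional mean of $\psi_g$ is $\nu(g)$. By (10), $\|\bar\psi_g\|_f^2=\int d\mu_g/\Lambda-\nu(g)^2=V(g)$. By (i), the lower bound is attained. ∎

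### 6.5 Proof of Corollary 4

By Theorem 3(ii), it suffices to show that $\log u\in H^s$ for all $s$, and that $\log(1-u)\in H^s$ if and only if $s<\beta$.

*Membership.* Take a smooth $\phi$ supported in $[1/2,2]$, with $\sum_{l\in\mathbb Z}\phi(2^lv)=1$ for $v>0$. For $l\ge2$, let $y_l(u)=\phi(2^lu)\log u$ and $z_l(u)=y_l(1-u)$. Up to elements of $C^\infty[0,1]$, we have $\log u=\sum_ly_l$ and $\log(1-u)=\sum_lz_l$. From
$$
\mathcal L=-u^2(1-u)\,\partial_u^2-u\big((\alpha+1)(1-u)-\beta u\big)\partial_u
$$
we obtain, for every integer $p\ge0$,
$$
\|\mathcal L^py_l\|\le C_p\,l\,2^{-l\alpha/2},\qquad\|\mathcal L^pz_l\|\le C_p\,l\,2^{l(p-\beta/2)}.
$$
The first series therefore converges in every $H^s$. Hölder's inequality gives $\|z_l\|_{H^s}\le C\,l\,2^{l(s-\beta)/2}$, so the second converges in $H^s$ for $s<\beta$.

*Failure at $s=\beta$.* Let $g=\log(1-u)$ and $h_r=u^r/\langle u^r,1\rangle$. By (6),
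$$
\mathcal Lh_r=r(r+\alpha)(h_{r+1}-h_r).
$$
The logarithmic moments of the Beta law give $\langle g,h_{r+1}-h_r\rangle=-1/(\alpha+\beta+r)$. By induction on $p\ge1$, $\langle g,\mathcal L^ph_r\rangle$ is a rational function of $r$, and
$$
\langle g,\mathcal L^ph_r\rangle\sim-(p-1)!\,r^p\qquad(r\to\infty). \tag{24}
$$

Substitute $e_{r+1,j}=e_{r,j}-e_{r,j+1}$ in (6). For fixed $j$, this shows that $\mathcal L/r$ maps $r^je_{r,j}$ to a combination of the $r^{j'}e_{r,j'}$ with $|j'-j|\le1$, whose coefficients are bounded in $r$. We also have $\|r^je_{r,j}\|\asymp r^{-\beta/2}$ and $\langle u^r,1\rangle\asymp r^{-\beta}$. Hence $\|\mathcal L^th_r\|\le C_t\,r^{t+\beta/2}$, first for integers $t\ge0$ and then, by Hölder's inequality, for all real $t\ge0$.

Fix an integer $p>\beta/2$ and put $x_r=r^{-p}(1+\mathcal L)^{-\beta/2}\mathcal L^ph_r$. This sequence is bounded in $L^2(w)$. It tends weakly to zero, because
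$$
\|(1+\mathcal L)^{\beta/2-p}x_r\|\le r^{-p}\|h_r\|\to0.
$$
If $g$ belonged to $H^\beta$, we would get $r^{-p}\langle g,\mathcal L^ph_r\rangle=\langle(1+\mathcal L)^{\beta/2}g,x_r\rangle\to0$. This contradicts (24). ∎
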